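# Hiding Delay Forever with Hallucinated Observations in Gaussian Process Bandit Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Can hallucinated observations be so good that a sequential algorithm never notices it is running in parallel? GP-BUCB pays for a delay of $B$ rounds with one initialization phase, and then matches the regret bound of one particular algorithm up to a constant factor. We ask whether a single such payment can preserve the distribution of the *entire infinite run* of *every* sequential policy, when the payoff function is nonparametric. We develop GP-LOAN, which hallucinates by Gaussian process (GP) conditioning with a negative noise variance, and we prove matching lower bounds. On the RKHS ball of any continuous kernel, the best total variation error achievable with $\Theta(nB)$ extra evaluations is of order $\sqrt B\,w_n$, where $w_n$ is a Kolmogorov width. High-probability regret bounds thus carry over with multiplier one and an additive term independent of the horizon. For payoffs sampled from a Matérn prior with smoothness $\nu$ in dimension $d$, we find a phase transition. If $\nu>d/2$, a small fixed error costs $\Theta(B^{2\nu/(2\nu-d)})$ extra evaluations. If $\nu\le d/2$, no finite number suffices, even when only one result is outstanding at a time.

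## 1. Introduction

Most rules for trading off exploration and exploitation assume that each result is known before the next experiment is chosen. To run $B$ experiments at once, practitioners give the rule made-up values for the pending results. This changes the behavior of the rule, and its guarantees must be proved again.

Desautels, Krause and Burdick (2012) did so for the GP-UCB rule of Srinivas et al. (2010). Their GP-BUCB algorithm hallucinates the posterior mean and widens its confidence intervals. After an initialization whose length depends on $B$ but not on the horizon, its regret bound is within a constant factor of the sequential one.

This paper asks how much a one-time initialization can buy. We require the delayed run to have nearly the same law as the sequential run, over an infinite horizon, for an arbitrary policy. For a kernel of infinite rank this looks implausible. The policy may keep visiting new decisions, each hallucinated value is then biased, and there are infinitely many chances to detect the bias. We show that the requirement can nevertheless be met for every payoff function in a reproducing kernel Hilbert space (RKHS). We determine the cost for every continuous kernel, up to absolute constants in the cost and in the error.

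For payoffs sampled from a GP, the answer changes. The cost can be polynomially larger, and for rough priors it is infinite. For example, delay can be hidden under the popular Matérn-$5/2$ prior exactly when $d\le4$.

**Related Work** For finitely many arms, Joulani et al. (2013) run any sequential algorithm under delay by keeping a queue of unused results for each arm. The cost grows with the number of arms, and Vakili et al. (2023) note that queues do not directly extend to kernel bandits. Our algorithm can be viewed as such an extension. Purpose-built elimination algorithms have a delay penalty nearly linear in $B$ (Vakili et al., 2023; Schlisselberg et al., 2026). This is smaller than our cost, but these algorithms do not reproduce a given policy.

Hallucination goes back to the kriging believer of Ginsbourger et al. (2010). Sugiura et al. (2026) draw the pending results from the posterior predictive distribution. For a class of base algorithms, they bound the added Bayesian regret by $\tilde O(\sqrt{BT\gamma_{T/B}})$, where $\gamma_T$ is the maximum information gain of $T$ evaluations. Takeno & Iwazaki (2026) obtain a horizon-independent penalty without initialization for batched Thompson sampling, under sub-Gaussian noise. It is $\tilde O(B^{1+d/2\nu})$ for Matérn RKHSs. For Gaussian noise and high-probability bounds, we obtain this order for all policies at once, with no logarithms and no loss in the leading term.

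Several of our tools are known. Splitting a Gaussian estimate into independent parts underlies the comparison of linear normal experiments (Hansen & Torgersen, 1974) and data fission (Rasines & Young, 2023; Leiner et al., 2025). Updating a prior sample with data is pathwise conditioning (Wilson et al., 2020). Our designs use the exchange argument of Fedorov (1972). Placing GP paths in a larger RKHS follows Lukić & Beder (2001), and the threshold $\nu=d/2$ also governs when this is possible (Steinwart, 2024).

## 2. Problem Statement and Background

Let the decision set $D$ be a compact metric space. Let $k$ be a continuous kernel on $D$ with $k(x,x)\le1$ and RKHS $\mathcal H_k$, and write $k_x=k(x,\cdot)$. Evaluating $x$ returns $f(x)+\varepsilon$, with independent noise $\varepsilon\sim\mathcal N(0,\sigma^2)$ and known $\sigma>0$. The regret is $R_T=\sum_{t\le T}[\max f-f(x_t)]$.

A *sequential policy* $\pi$ is any measurable, possibly randomized rule that chooses $x_i$ from the *transcript* $(x_1,y_1,\dots,x_{i-1},y_{i-1})$. We write $P_f$ for the law of its infinite transcript.

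**The Problem: Emulation Under Delay** Desautels et al. let round $t$ use the results of rounds up to $\mathrm{fb}[t]$, where $t-\mathrm{fb}[t]\le B$. We fix $B\ge2$ and take the least informative case, $\mathrm{fb}[t]=\max\{t-B,0\}$. An algorithm for this case also handles batches of size $B$, by ignoring results that arrive early.

An *emulator* of $\pi$ works in this delayed setting. In each round it chooses one of two options.

- It may *serve* the policy. In its $i$-th serving round, it first commits to a *report* $\hat y_{i-1}$, if $i>1$. It then draws $x_i$ from $\pi$ given $(x_1,\hat y_1,\dots,x_{i-1},\hat y_{i-1})$ and evaluates $x_i$.
- It may take an *extra* round and evaluate any decision it likes.

The *overhead* is the total number of extra rounds. We write $Q_f$ for the law of the emulated transcript $(x_1,\hat y_1,x_2,\hat y_2,\dots)$. The *error* is $\mathrm{TV}(P_f,Q_f)=\sup_E|P_f(E)-Q_f(E)|$.

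**Two Models for $f$** We study the best error achievable with overhead $N$:

$$
\delta_{\rm RKHS}(N)=\sup_\pi\ \inf_{\text{emulators}}\ \sup_{\|f\|_k\le M}\mathrm{TV}(P_f,Q_f),
$$

$$
\delta_{\rm GP}(N)=\sup_\pi\ \inf_{\text{emulators}}\ \mathbb E_{f\sim\mathcal{GP}(0,k)}\,\mathrm{TV}(P_f,Q_f).
$$

The expected overhead must be at most $N$, for each $f$ in the first model and on average over the prior in the second. In the second model we assume continuous sample paths.

**Kolmogorov Widths** Both errors will be governed by

$$
w_n=w_n(k)=\inf_{\dim U\le n}\ \max_{x\in D}\ \mathrm{dist}(k_x,U),
$$

where $U$ ranges over subspaces of $\mathcal H_k$. This is the smallest worst-case posterior standard deviation that $n$ noise-free linear measurements can leave. By compactness, $w_n\downarrow0$.

## 3. The GP-LOAN Algorithm

Suppose we hold an estimate $g$ of $f$ such that, given the transcript, $g-f\sim\mathcal{GP}(0,c)$. If $c(x,x)<\sigma^2$, then adding noise of variance $\sigma^2-c(x,x)$ to $g(x)$ gives a correctly distributed observation of $f(x)$. In contrast, posterior predictive sampling *adds* the uncertainty to $\sigma^2$.

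Reporting this value makes $g-f$ correlated with the transcript. To remove the correlation, consider the usual GP update with noise variance $v$:

$$
\mathrm{Update}(x,y,v):\qquad g\leftarrow g+\frac{c(\cdot,x)\,(y-g(x))}{c(x,x)+v},\qquad c\leftarrow c-\frac{c(\cdot,x)\,c(x,\cdot)}{c(x,x)+v}.
$$

Applied to the report with $v=-\sigma^2$, it restores independence and increases $c$. We call this step a *loan*. When the real result arrives, an update with $v=+\sigma^2$ repays the loan exactly. The policy never sees the real results.

Algorithm 1 uses a continuous kernel $\kappa$ of our choice and an initialization multiset $D^{\rm init}$.

---

**Algorithm 1 GP-LOAN**

**Input:** policy $\pi$, kernel $\kappa$, multiset $D^{\rm init}$

1. Draw $g\sim\mathcal{GP}(0,\kappa)$ and set $c=\kappa$.
2. If $D^{\rm init}$ is nonempty, evaluate it and wait $B-1$ more rounds. Call $\mathrm{Update}(x,y,\sigma^2)$ for each $x\in D^{\rm init}$ and its result $y$.
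3. **For** $i=1,2,\dots$
   - Obtain $x_i$ from $\pi$ and start evaluating it.
   - **If** $i\ge B$, receive $y_{i-B+1}$ and call $\mathrm{Update}(x_{i-B+1},y_{i-B+1},\sigma^2)$.
   - Report $\hat y_i\sim\mathcal N\big(g(x_i),\ \sigma^2-c(x_i,x_i)\big)$ to $\pi$.
   - Call $\mathrm{Update}(x_i,\hat y_i,-\sigma^2)$.

---

We call $D^{\rm init}$ *admissible* for $\kappa$ if, after step 2,

$$
c(x,x)\le\sigma^2/B\quad\text{for all }x\in D. \tag{1}
$$

This is a conditional mutual information bound of the kind used for GP-BUCB. It says that $B$ more evaluations of any one decision would reveal at most half a bit under the prior $\kappa$.

**Lazy Sampling** The algorithm reads $g$ only at evaluated decisions, so the draw in step 1 can be generated one point at a time. Round $t$ then takes $O(t^2)$ arithmetic operations, as in ordinary GP regression.

## 4. Error and Regret Bounds

Our analysis confines all of the error to the first line of the algorithm.

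**Lemma 1.** *Let $D^{\rm init}$ be admissible for $\kappa$. Then $c(x_i,x_i)\le\sigma^2/2$ whenever a report is drawn. Moreover, if $f\in\mathcal H_\kappa$ and step 1 instead drew $g\sim\mathcal{GP}(f,\kappa)$, the transcript would have law exactly $P_f$.*

The actual run differs from this idealized run by one Gaussian shift, however long it lasts. Let $\Phi$ be the standard normal distribution function.

**Theorem 1.** *Let $D^{\rm init}$ be admissible for $\kappa$, let $f\in\mathcal H_\kappa$, and put $s=\|f\|_\kappa$. For every policy and every event $E$ of the infinite transcript, GP-LOAN satisfies*

$$
Q_f(E)\le\Phi\big(\Phi^{-1}(P_f(E))+s\big),
$$

*and likewise with $P_f$ and $Q_f$ exchanged. In particular, the two laws have the same null sets, and $\mathrm{TV}(P_f,Q_f)\le s/\sqrt{2\pi}$.*

For $\kappa=\sigma^2k/B$, the empty set is admissible. Thus, for $f\in\mathcal H_k$, *every almost-sure property of a sequential policy survives any bounded delay with no overhead at all*.

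**Small Error Through Initialization** To make $s$ small, we scale the kernel up and initialize. Uncertainty sampling, as used for GP-BUCB, is one option. After $t$ rounds it leaves a maximum posterior variance $v$ with $\log(1+v/\sigma^2)\le2\gamma_t/t$. Replacing $k$ by $k/\epsilon$, with $\epsilon\le1$, multiplies posterior variances by at most $1/\epsilon$. So once $2\gamma_t/t\le\log(1+\epsilon/B)$, Theorem 1 applies with $s=\sqrt\epsilon\,\|f\|_k$.

A design that maximizes a determinant gives a bound in terms of widths.

**Lemma 2.** *If $w_n(\kappa)^2\le\sigma^2/(4B)$, then some admissible multiset has at most $4nB$ elements. With it, GP-LOAN has overhead at most $5nB$.*

This is optimal, even among emulators that are tailored to $\pi$ and place their extra rounds adaptively. We have not optimized the constants.

**Theorem 2.** *For every kernel $k$, every $B\ge2$ and every $n\ge0$,*

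$$
\delta_{\rm RKHS}(5nB)\le\frac{M\sqrt B\,w_n}{\sigma},
\qquad
\delta_{\rm RKHS}\Big(\frac{nB}{20000}\Big)\ge\frac1{80}\min\Big\{1,\frac{M\sqrt B\,w_n}{\sigma}\Big\}.
$$

The upper bound uses GP-LOAN, which needs to know neither $M$ nor the horizon.

To see the effect on regret, fix $\delta>0$ and choose $n$ with $M\sqrt B\,w_n/\sigma\le\delta$. Suppose that the sequential policy satisfies $R_T\le R_T^{\rm seq}$ for all $T$, with probability at least $1-p$. Each extra round costs at most $2\|f\|_\infty$. Hence, with probability at least $1-p-\delta$, the delayed run satisfies

$$
R_T\le R_T^{\rm seq}+10\,nB\,\|f\|_\infty\qquad\text{for all }T. \tag{2}
$$

This has the form of Theorem 2 of Desautels et al., with their multiplier $C'$ replaced by $1$ and GP-UCB replaced by any policy. Guarantees on simple regret and on stopping rules transfer in the same way.

**Payoffs Sampled from a GP** An RKHS function has a bounded squared norm to divide among all directions. A GP sample has a coefficient of unit variance in every direction, and the policy can probe these one after another. This costs a factor $\sqrt n$, which the widths may fail to offset.

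**Theorem 3.** *Let $f\sim\mathcal{GP}(0,k)$ and $B\ge2$.*

*(a) For every $n\ge1$,*

$$
\delta_{\rm GP}(5nB)\le\frac2\sigma\sum_{l\ge0}\sqrt{2^lnB}\;w_{2^ln},
\qquad
\delta_{\rm GP}\Big(\frac{nB}{20000}\Big)\ge\frac1{80}\min\Big\{1,\frac{\sqrt{nB}\,w_n}{\sigma}\Big\}.
$$

*(b) If $\sum_{n\ge1} w_n/\sqrt n<\infty$, then $\delta_{\rm GP}(N)\to0$. Moreover, GP-LOAN can be run with zero overhead so that, for almost every $f$ and every policy, $P_f$ and $Q_f$ have the same null sets.*

*(c) If $\sum_n w_n^2=\infty$, there is a policy such that, for every emulator with finite expected overhead, $P_f$ and $Q_f$ are mutually singular for almost every $f$.*

The two bounds in (a) match whenever the series is of the order of its first term. The hard policy in (c) is noise-free uncertainty sampling, with each decision repeated $B-1$ times.

## 5. Examples

We now specialize the bounds to $D=[0,1]^d$.

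*Table 1.* Least overhead for error $\delta$, for all $B\ge2$ and all $\delta$ below a constant. Constants depend on the kernel, $d$, $\sigma$ and $M$.

| Kernel | $f$ in the RKHS ball | $f$ sampled from the GP |
|---|---|---|
| RBF | $O(B\log^d(B/\delta))$ | $O(B\log^d(B/\delta))$ |
| Matérn, $\nu>d/2$ | $\Theta\big(B\,(B/\delta^2)^{d/2\nu}\big)$ | $\Theta\big(B\,(B/\delta^2)^{d/(2\nu-d)}\big)$ |
| Matérn, $\nu\le d/2$ | $\Theta\big(B\,(B/\delta^2)^{d/2\nu}\big)$ | infinite |

**RBF Kernels** With lengthscale $\ell$, truncate the Taylor series of the kernel's factor $\exp(x\cdot x'/\ell^2)$ below degree $r$. The truncated kernel has rank at most $r^d$. The remainder is positive semidefinite with diagonal $O(e^{-2r})$. Hence $w_n=O(\exp(-n^{1/d}))$, which gives the first row.

**Matérn Kernels** Here $\mathcal H_k$ is norm-equivalent to the Sobolev space $H^{\nu+d/2}(D)$. The width $w_n$ is the error of the best rank-$n$ approximation of its embedding into $C(D)$. This is classically of order $n^{-\nu/d}$ (Edmunds & Triebel, 1996, Section 3.3). Theorems 2 and 3 then give the other rows.

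Desautels et al. initialize for $O(B^{1/(1-\epsilon)})$ rounds when $\gamma_t=O(t^\epsilon)$. Up to logarithms, one can take $\epsilon=d/(2\nu+d)$ (see Iwazaki, 2025), which gives $B^{1+d/2\nu}$. Their initialization size, derived as a sufficient condition for one algorithm, thus has exactly the exponent needed to emulate all algorithms on the RKHS ball. Under the prior itself, the required exponent is strictly larger.

**Rough Priors** For $\nu\le d/2$, which includes the Ornstein–Uhlenbeck prior on an interval, Theorem 3(c) gives $\delta_{\rm GP}(N)=1$ for all $N$. A slowly growing overhead does not give small error either. The proof of the lower bound in (a) examines only the first $T=m(B-1)$ reports, for some $m>n$, and it allows $T/10^4$ extra rounds in expectation. Since $\sqrt n\,w_n$ is bounded below, there are arbitrarily long horizons at which small error forces a constant fraction of the rounds to be extra.

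## 6. Conclusions

We have shown that one initialization can hide a bounded delay from every sequential policy for all time, and that Kolmogorov widths determine its necessary length. This is always possible on an RKHS ball. Under a Matérn prior it is possible exactly when $\nu>d/2$.

The results have limits. They require Gaussian noise of known variance, and (2) is a statement in probability, not in expectation. The lower bounds concern emulation rather than regret, and they do not cover methods that later retract serving rounds. Theorem 3 leaves open the borderline priors for which $\sum w_n^2$ converges but $\sum w_n/\sqrt n$ diverges. We have not evaluated GP-LOAN empirically.

## Appendix A. Proofs of the Upper Bounds

We write $u\otimes u$ for the operator $h\mapsto\langle u,h\rangle u$. Formally, we identify $g$ with its coefficient sequence in an orthonormal basis of $\mathcal H_\kappa$. Step 1 draws independent standard normal coefficients, and the idealized run adds to them the coefficients of $f$.

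**Proof of Lemma 1.** Suppose $c(x,x')=\langle\kappa_x,W^{-1}\kappa_{x'}\rangle$, which holds initially with $W=I$. By the Sherman–Morrison formula, $\mathrm{Update}(x,y,v)$ replaces $W$ by $W+v^{-1}\kappa_x\otimes\kappa_x$. Let $W_0$ be the operator after step 2. Condition (1) is equivalent to $\sigma^{-2}\kappa_x\otimes\kappa_x\preceq W_0/B$ for all $x$.

A loan and its repayment cancel in $W$. So with $r\le B-1$ loans outstanding,

$$
W\succeq(1-r/B)\,W_0\succ0,\qquad c(x,x)\le\frac{\sigma^2}{B-r}.
$$

When a report is drawn, $r\le B-2$. This proves the first claim.

For the idealized run, put $e=g-f$. We show by induction that, given the transcript so far, $e\sim\mathcal{GP}(0,c)$. Note that the transcript determines $c$ and contains no real results. The claim holds after step 1. It survives the choice of $x_i$, which is independent of $e$ given the earlier transcript.

An update with a real result $f(x)+\varepsilon$ gives

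$$
e'=e+\frac{c(\cdot,x)\,(\varepsilon-e(x))}{c(x,x)+\sigma^2}.
$$

The noise $\varepsilon$ has not been used before, so it is independent of $e$ and the transcript. Hence $e'$ is centered Gaussian with covariance $c-c(\cdot,x)c(x,\cdot)/(c(x,x)+\sigma^2)$, as required.

For a loan at $x$, write $\hat y=g(x)+\omega$, where $\omega\sim\mathcal N(0,q)$ is fresh and $q=\sigma^2-c(x,x)$. Then

$$
\hat y-f(x)=e(x)+\omega,\qquad e'=e-c(\cdot,x)\,\omega/q.
$$

These are jointly Gaussian and centered. The first has variance $\sigma^2$. The second has covariance $c+c(\cdot,x)c(x,\cdot)/q$, which is the updated $c$. Their cross-covariance is $c(\cdot,x)-c(\cdot,x)=0$, so they are independent, and the claim survives appending $\hat y$ to the transcript.

In particular, each report has conditional law $\mathcal N(f(x_i),\sigma^2)$, so the transcript has law $P_f$. ∎

**Proof of Theorem 1.** The actual and idealized runs apply the same randomized map to the initial draw of $g$. By the Cameron–Martin formula, the two laws of this draw have log-likelihood ratio $s\xi-s^2/2$, where $\xi\sim\mathcal N(0,1)$ in the actual run and $\xi\sim\mathcal N(s,1)$ in the idealized run. An event of the transcript is a randomized test between these laws. The Neyman–Pearson lemma and Lemma 1 give both inequalities. Finally, $\Phi(z+s)-\Phi(z)\le s/\sqrt{2\pi}$. ∎

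The next lemma supplies the designs for both the upper and the lower bounds. It does not need $k(x,x)\le1$.

**Lemma 3.** *Let $\lambda>0$ and $L\ge1$. There is a finite, possibly empty multiset $\{u_1,\dots,u_m\}$ in $D$ such that, with*

$$
V=\lambda I+\sum_jk_{u_j}\otimes k_{u_j},\qquad h(x,x')=\langle k_x,V^{-1}k_{x'}\rangle,
$$

*the following hold:*

1. *$h(x,x)\le L$ for all $x$, and $h(u_j,u_j)\ge L/(L+1)$ for all $j$;*
2. *$w_m^2\le L\lambda$;*
3. *$m\le4n$ whenever $w_n^2\le\lambda/4$.*

*Proof.* Let $K$ be the kernel matrix of $m$ points, with eigenvalues $\mu_1\ge\mu_2\ge\dots$. The Eckart–Young theorem gives $\sum_{i>n}\mu_i\le mw_n^2$ for every $n$. Therefore

$$
\log\det(I+K/\lambda)\le n\log\big(1+m\max_xk(x,x)/\lambda\big)+mw_n^2/\lambda .
$$

Since $w_n\to0$, the left side is $o(m)$, uniformly over the points. By compactness, some multiset maximizes $\log\det(I+K/\lambda)-m\log(1+L)$ among multisets of all sizes. We take this one.

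Adding $x$ multiplies the determinant by $1+h(x,x)$, and removing $u_j$ multiplies it by $1-h(u_j,u_j)$. Optimality gives claim 1.

Let $U$ be the span of the $k_{u_j}$. The positive operator $\lambda V^{-1}$ is the identity on $U^\perp$. So $\mathrm{dist}(k_x,U)^2\le\lambda h(x,x)$, which gives claim 2.

Claim 3 follows from

$$
\frac m2\le\sum_jh(u_j,u_j)=\sum_i\frac{\mu_i}{\mu_i+\lambda}\le n+\frac{mw_n^2}\lambda\le n+\frac m4 .\qquad∎
$$

**Proof of Lemma 2.** Apply Lemma 3 to $\kappa$ with $L=1$ and $\lambda=\sigma^2/B$, and repeat each of the $m\le4n$ points $B$ times. Then $W_0=V/\lambda$, so $c(x,x)=\lambda h(x,x)\le\sigma^2/B$. The overhead is zero if $m=0$, and at most $4nB+B-1\le5nB$ otherwise. ∎

**Proof of Theorem 2, upper bound.** For any $\rho>w_n$, the kernel $\kappa=\sigma^2k/(4B\rho^2)$ satisfies the hypothesis of Lemma 2. Also $\|f\|_\kappa\le2M\sqrt B\rho/\sigma$. Apply Theorem 1 and let $\rho\downarrow w_n$. ∎

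**Proof of Theorem 3(a), upper bound.** We may assume that the series converges. Put $n_l=2^ln$, and choose $\rho_l>w_{n_l}$ with $A=\sum_l\sqrt{n_l}\,\rho_l<\infty$. Choose subspaces $U_l$ of dimension at most $n_l$, each within $\rho_l$ of every $k_x$.

Let $G_*$ be an orthonormal basis of $U_0$. For $l\ge0$, let $G_l$ be an orthonormal basis of the orthogonal complement of $U_0+\dots+U_l$ in $U_0+\dots+U_{l+1}$. Then

$$
|G_l|\le2n_l,\qquad\sum_{\phi\in G_l}\phi(x)^2\le\rho_l^2 .
$$

Since $\rho_l\to0$, these sets together form an orthonormal basis of $\mathcal H_k$. We may therefore realize $f$ as $\sum_\phi\xi_\phi\phi$, with independent standard normal $\xi_\phi$.

Define $\kappa(x,x')=\sum_\phi\alpha_\phi\,\phi(x)\phi(x')$, where $\alpha_\phi=\alpha_*>0$ on $G_*$ and

$$
\alpha_\phi=\frac{\sigma^2\sqrt{n_l}}{4BA\rho_l}\quad\text{on }G_l .
$$

The series converges uniformly, so $\kappa$ is continuous. The terms in $G_*$ have rank at most $n$, and the others contribute at most $\sigma^2/(4B)$ to $\kappa(x,x)$. Hence $w_n(\kappa)^2\le\sigma^2/(4B)$, and Lemma 2 applies. Furthermore,

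$$
\mathbb E\|f\|_\kappa^2\le\sum_\phi\frac1{\alpha_\phi}\le\frac n{\alpha_*}+\frac{8BA^2}{\sigma^2}.
$$

In particular, the series for $f$ converges almost surely in $\mathcal H_\kappa$, and so uniformly. Apply Theorem 1 and Jensen's inequality. Then let $\alpha_*\to\infty$ and $\rho_l\downarrow w_{n_l}$, and use $\sqrt{8/(2\pi)}\le2$. ∎

**Proof of Theorem 3(b).** By Cauchy condensation, $\sum_l2^{l/2}w_{2^l}<\infty$. The upper bound in (a) therefore tends to zero along powers of two. The preceding proof also gives a continuous $\kappa$ with $f\in\mathcal H_\kappa$ almost surely. Rescale it so that $\kappa(x,x)\le\sigma^2/B$. The empty set is then admissible, and Theorem 1 applies. ∎

## Appendix B. Proofs of the Lower Bounds

**Block Policies** Put $b=B-1$. Given points $u_1,u_2,\dots$, the *block policy* requests $u_1$ for $b$ rounds, then $u_2$ for $b$ rounds, and so on. If the list is finite, it then repeats the last point.

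Fix an emulator with finite expected overhead. Let $\tau_j$ be the time of serving round $jb+1$, when the last report of block $j$ is committed. The emulator's *view* at $\tau_j$ consists of its private randomness and the results available then. This view determines all reports of blocks $1,\dots,j$. Let $O_j$ be the multiset of decisions whose results are in the view.

**Lemma 4.** *Let $\hat N$ be the number of extra rounds before $\tau_m$. For any functions $\psi_1,\dots,\psi_m$,*

$$
\sum_{j\le m}\sum_{x\in O_j}\psi_j(x)^2\le b\sum_{i<j\le m}\psi_j(u_i)^2+2\hat N\sup_x\sum_{j\le m}\psi_j(x)^2 .
$$

*Proof.* Suppose block $j$ starts at time $t$, and $N_j$ extra rounds fall between $t$ and $\tau_j$. Then $\tau_j=t+b+N_j$, so the view contains results only up to time $\tau_j-B=t+N_j-1$. Thus at most $N_j$ elements of $O_j$ come from block $j$ itself, and $\sum_jN_j\le\hat N$. All other elements come from earlier blocks or from the $\hat N$ extra rounds. Add the three contributions. ∎

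The next lemma says that reports cannot correlate with components of $f$ that the emulator has not observed. We set $\operatorname{sgn}0=1$.

**Lemma 5.** *Let $f=f^\circ+\sum_{j\le m}\zeta_j\psi_j$, where $\zeta\sim\mathcal N(0,I_m)$ is independent of $f^\circ$. Let $z_j$ be a function of $f^\circ$, of $\zeta_1,\dots,\zeta_{j-1}$, and of the reports of block $j$. Put $\eta_j=\zeta_j\operatorname{sgn}z_j$. Then, in the emulated run,*

$$
\mathrm{KL}\big(\mathrm{law}(\eta)\,\big\|\,\mathcal N(0,I_m)\big)\le\frac1{2\sigma^2}\,\mathbb E\sum_{j\le m}\sum_{x\in O_j}\psi_j(x)^2 .
$$

*Proof.* Let $\mathcal F_j$ be generated by $f^\circ$, all $\zeta_i$ with $i\ne j$, and the view at $\tau_j$. Adaptive sampling and stopping contribute no factor involving $\zeta_j$ to the likelihood. So, given $\mathcal F_j$, the variable $\zeta_j$ is Gaussian with variance $1/(1+J_j)$, where $J_j=\sigma^{-2}\sum_{x\in O_j}\psi_j(x)^2$. Since $\mathbb E\zeta_j^2=1$,

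$$
\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\zeta_j\mid\mathcal F_j)\,\big\|\,\mathcal N(0,1)\big)=\tfrac12\mathbb E\log(1+J_j)\le\tfrac12\mathbb EJ_j .
$$

The same bound holds for $\eta_j$, because $z_j$ is $\mathcal F_j$-measurable and $\mathcal N(0,1)$ is symmetric. The variables $\eta_1,\dots,\eta_{j-1}$ are also $\mathcal F_j$-measurable. By convexity, the bound persists when we condition on them alone. The chain rule completes the proof. ∎

**The Hard Design** Fix $n$ with $w_n>0$, since otherwise the lower bounds are trivial. Apply Lemma 3 with $L=99$ and $\lambda=w_n^2/100$. Claim 2 gives $w_m<w_n$, so $m>n$.

Put $h_j=h(\cdot,u_j)=V^{-1}k_{u_j}$. The operator $\sum_jh_j\otimes h_j=V^{-1}(V-\lambda I)V^{-1}$ is bounded above by both $I/(4\lambda)$ and $V^{-1}$. Hence

$$
\sum_jh_j\otimes h_j\preceq\frac{25}{w_n^2}\,I,\qquad\sup_x\sum_jh_j(x)^2\le99. \tag{3}
$$

The matrix $H=(h_j(u_i))_{ij}=K(K+\lambda I)^{-1}$ satisfies $0\preceq H\preceq I$ and $H_{jj}\ge0.99$. Therefore

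$$
\sum_i(I-H)_{ij}^2\le(I-H)_{jj}\le0.01\quad\text{for each }j. \tag{4}
$$

Use the block policy on $u_1,\dots,u_m$. An expected overhead of at most $nB/20000$ implies $\mathbb E\hat N\le mb/10^4$. Lemma 4, (3) and (4) then give

$$
\mathbb E\sum_j\sum_{x\in O_j}h_j(x)^2\le0.01\,mb+198\,\mathbb E\hat N<\frac{mb}{25}. \tag{5}
$$

**Proof of Theorem 2, lower bound.** Apply (5) under the payoff $0$, and choose $j$ with $\mathbb E_0\sum_{x\in O_j}h_j(x)^2\le b/25$. Put

$$
a=\min\{\sigma/\sqrt b,\ Mw_n/5\},\qquad s=a\sqrt b/\sigma\le1,\qquad f=ah_j .
$$

By (3), $\|f\|_k\le M$. Let $E$ be the event that the transcript values in block $j$ have positive sum. In the sequential run, $P_0(E)=1/2$. By concavity of $\Phi$ on $[0,\infty)$,

$$
P_f(E)\ge\Phi(0.99s)\ge1/2+s/3 .
$$

In the emulated run, $E$ is determined by the view at $\tau_j$. By the chain rule at a stopping time (as in Kaufmann et al., 2016, Lemma 1), the divergence of the view under $0$ from the view under $f$ is

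$$
\frac1{2\sigma^2}\,\mathbb E_0\sum_{x\in O_j}f(x)^2\le\frac{s^2}{50}.
$$

Pinsker's inequality gives $|Q_f(E)-Q_0(E)|\le s/10$. So the error at $0$ or at $f$ is at least $\frac12(s/3-s/10)\ge s/10$. Since $b\ge B/2$, we have $s\ge\frac18\min\{1,M\sqrt Bw_n/\sigma\}$. ∎

**Proof of Theorem 3(a), lower bound.** Put

$$
a=\min\{\sigma/\sqrt{mb},\ w_n/5\},\qquad\theta=a\sqrt b/\sigma,\qquad s=\theta\sqrt m\le1 .
$$

By (3), the kernel $k(x,x')-a^2\sum_jh_j(x)h_j(x')$ is positive semidefinite. So we can write $f=f^\circ+a\sum_j\zeta_jh_j$ as in Lemma 5. Both runs depend on $(f^\circ,\zeta)$ only through $f$. Thus $\mathbb E\,\mathrm{TV}(P_f,Q_f)$ equals the distance between the two joint laws $P$ and $Q$ of $(f^\circ,\zeta,\text{transcript})$.

Let $\bar y_j$ be the mean of the transcript values in block $j$, and define

$$
z_j=\frac{\sqrt b}{\sigma}\big(\bar y_j-f^\circ(u_j)\big),\qquad E=\Big\{\sum_j\zeta_j\operatorname{sgn}z_j>0\Big\}.
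$$

By (5), the divergence in Lemma 5 is at most $s^2/50$. Pinsker's inequality gives $Q(E)\le1/2+s/10$.

Under $P$ we have $z=\theta H\zeta+e$, where $e\sim\mathcal N(0,I_m)$ is independent of $\zeta$. Let $P'$ be the law of $(\zeta,z)$ with $H$ replaced by $I$. By (4), the divergence between these two laws is $\theta^2\|I-H\|_F^2/2\le s^2/200$. So $P(E)\ge P'(E)-s/20$.

Under $P'$, the vector $\xi=z/\sqrt{1+\theta^2}$ is standard normal. Given $z$, the vector $\zeta$ is Gaussian with mean $\theta z/(1+\theta^2)$ and covariance $I/(1+\theta^2)$. Concavity of $\Phi$ on $[0,\infty)$ gives

$$
P'(E)=\mathbb E\,\Phi\Big(\frac sm\sum_j|\xi_j|\Big)\ge\frac12+s\Big(\mathbb E\,\Phi(|\xi_1|)-\frac12\Big)=\frac12+\frac s4 .
$$

Hence $P(E)-Q(E)\ge s/10$. Finally, $s\ge\frac18\min\{1,\sqrt{nB}\,w_n/\sigma\}$. ∎

**Proof of Theorem 3(c).** Choose $u_j$ to maximize the distance from $k_{u_j}$ to the span of $k_{u_1},\dots,k_{u_{j-1}}$. Call this distance $p_j$, so that $1\ge p_j\ge w_{j-1}>0$. Gram–Schmidt turns the $k_{u_j}$ into orthonormal functions $\psi_j$, the Newton basis of Müller & Schaback (2009). They satisfy

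$$
\psi_j(u_i)=0\ \ (i<j),\qquad\psi_j(u_j)=p_j,\qquad\sum_j\psi_j(x)^2\le1 .
$$

Applying Gram–Schmidt to the variables $f(u_j)$ gives independent standard normals $\zeta_j$ with $f(u_j)=\sum_{i\le j}\zeta_i\psi_i(u_j)$. For every $m$, the remainder $f-\sum_{j\le m}\zeta_j\psi_j$ is independent of $\zeta_1,\dots,\zeta_m$.

Use the block policy on $u_1,u_2,\dots$, and define

$$
z_j=\frac{\sqrt b}{\sigma}\Big(\bar y_j-\sum_{i<j}\zeta_i\psi_i(u_j)\Big),\qquad\eta_j=\zeta_j\operatorname{sgn}z_j .
$$

Consider an emulated run with expected overhead $N<\infty$. By Lemmas 4 and 5, the divergence of $(\eta_1,\dots,\eta_m)$ from $\mathcal N(0,I_m)$ is at most $N/\sigma^2$ for every $m$. The same bound then holds for the infinite sequence. Its law is therefore absolutely continuous with respect to that of independent standard normals.

In the sequential run, $z_j=\theta_j\zeta_j+e_j$, where $\theta_j=\sqrt b\,p_j/\sigma$ and the $e_j$ are fresh standard normals. The $\eta_j$ are then independent, with variances at most $1$ and means

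$$
\beta_j=\sqrt{2/\pi}\;\theta_j\big/\sqrt{1+\theta_j^2}.
$$

The hypothesis gives $\sum_j\beta_j^2=\infty$. Now consider the statistic

$$
S_m=\sum_{j\le m}\beta_j\eta_j\Big/\sum_{j\le m}\beta_j^2 .
$$

By Chebyshev's inequality, $S_m\to1$ in probability in the sequential run. For independent standard normals, $S_m\to0$ in probability, and by absolute continuity the same holds in the emulated run. So the two joint laws of $(f,\text{transcript})$ are at total variation distance $1$. Equivalently, $\mathrm{TV}(P_f,Q_f)=1$ for almost every $f$. ∎

**Two Extensions** The lower bounds in Theorems 2 and 3(a) survive either of the following changes to the model.

*Comparing decisions only.* Suppose $D$ has no isolated points, and the error is measured on the served decisions alone, with no reports required. Every ball in $D$ then contains a Borel copy of $\mathbb R$. Modify the block policy so that its first decision after block $j$ moves by at most $\epsilon$, to a point that encodes $\bar y_j$. The events $E$ now depend on the transcript only through its decisions, and the decoded $\bar y_j$ is still determined by the view at $\tau_j$. For small $\epsilon$, the strict inequality (5) persists by continuity. As $\epsilon\to0$, the sequential probabilities of $E$ converge to those computed above. So the same bounds hold.

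*Synchronous batches.* Suppose $\mathrm{fb}[t]=\lfloor(t-1)/B\rfloor B$ with $B\ge100$, and take $b=\lfloor B/100\rfloor$. A block's own results are visible at $\tau_j$ only if a batch ends between the start of the block and $\tau_j$. This happens for at most $(mb+\hat N)/B$ blocks, and these results add at most $(mb+\hat N)/100$ to the sum in (5). The expected sum is then at most $0.02\,mb+100\,\mathbb E\hat N$, which is below $mb/25$ when $\mathbb E\hat N\le mb/10^4$. Since $b\ge B/200$, both bounds hold with smaller absolute constants.
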